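# Target Decoupling and Energy Scaling of Bounded-Degree Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The energy needed to steer one node of a linear network from another can be estimated from the length and redundancy of the paths between them. With several targets the responses can cancel, and single-target energies alone give no upper bound. We show that a few additional drivers remove this obstruction. We assume bounded degree, together with either bounded weights and control horizon or sufficiently strong self-regulation. The topology is otherwise arbitrary. Our first result is that any $m$ drivers able to steer each node separately can be enlarged to at most $4m$ so that the $n$ nodes split into $O_\varepsilon(n/m)$ target sets. Each set can be steered with at most $1+\varepsilon$ times the total energy that its members previously required one at a time. Our second result is that, with the same drivers, the energy of $o(\sqrt m)$ random targets is with high probability asymptotic to an explicit function of the energies of driver–target pairs. The orders $n/m$ and $\sqrt m$ cannot be improved in general. Finally, we show that uniformly random drivers suffice for the second result on vertex-transitive networks, but fail on some graphs of maximum degree four.

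## 1 Introduction

The control of complex networks has been studied both as a question of feasibility [1] and as a question of cost [2], [3], [4]. A recent survey is [5]. We call a node a *driver* if it receives an input and a *target* if its final state is prescribed. When all $n$ nodes are targets, the energy typically grows exponentially with the number of nodes per driver [3], [4]. Restricting attention to a subset of targets lowers the energy, but by an amount that varies over orders of magnitude from one subset to another [6].

Klickstein and Sorrentino [7] traced this variation to the distance between drivers and targets and to the redundancy of the paths joining them. Their analysis is mainly for one driver and one target. They proposed that, for random sets of drivers and targets, the energy is governed by the few most distant targets, and they supported this with a two-target calculation on the infinite path. Related numerical evidence appears in [8]. Other work treats the Gramians of lattices [9], the dependence on the control horizon [10], the best drivers for a single target [11], Gramian submatrices of consensus networks [12], and spatial localization [13]. To our knowledge, no earlier result bounds the energy of many targets by their individual energies on networks of arbitrary topology.

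The difficulty is that the energy of a target set is determined by the smallest eigenvalue of a matrix, while single-target energies describe only its diagonal. Two targets that are each cheap to steer may be impossible to steer independently.

Here we reduce the multi-target problem to the single-target problem. The weights may be directed and signed, and they need not be random or generic. Our constants depend on the maximum out-degree and on a damping constant $\chi$, defined in Section 2. That constant is bounded when the weights and horizon are bounded, or when self-regulation dominates the coupling.

Theorem 1 shows that, after a constant-factor increase in the number of drivers, the whole network splits into $O(n/m)$ target sets within which simultaneous control carries essentially no penalty. Corollary 1 deduces that on stable, connected, unweighted graphs the energy of each set lies between two exponentials in its largest control distance. Theorem 2 gives a two-sided formula for $o(\sqrt m)$ random targets. Theorems 3 and 4 address the proposal of [7] when the drivers are also random: it holds in this range under a homogeneity condition, and it is false in general.

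The proofs use two outside results, the existence of approximately stable committees [14] and the solution of the Kadison–Singer problem [15]. The latter has been applied to actuator scheduling in [16]. Lemma 2 connects these results to network dynamics.

## 2 Background

### 2.1 Control of Linear Networks

We consider a network with node set $V$, $|V|=n$, and dynamics
$$\dot{\mathbf x}=A\mathbf x+B\mathbf u,\qquad \mathbf y=C\mathbf x .$$
The columns of $B$ are the unit vectors of the driver set $D$, and the rows of $C$ are those of the target set $T$. We write $i\to z$ if $z\ne i$ and $a_{zi}\neq0$. Every node has at most $\Delta\ge1$ such out-neighbors.

Let $h_{ij}(t)=(e^{At})_{ji}$ be the response of node $j$ to an impulse at node $i$, viewed as an element of $L^2(0,t_f)$. The controllability Gramian has entries
$$W^D_{j\ell}=\sum_{i\in D}\langle h_{ij},h_{i\ell}\rangle . \tag{1}$$
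A subscript $T$ denotes a principal submatrix. The least energy $\int\|\mathbf u\|^2dt$ that displaces the targets by $\boldsymbol\beta$ from their free evolution, and its maximum over unit vectors $\boldsymbol\beta$, are [6]
$$E(\boldsymbol\beta)=\boldsymbol\beta^\top (W^D_T)^{-1}\boldsymbol\beta,\qquad E_{\max}=1/\lambda_{\min}(W^D_T).$$
We allow $t_f=\infty$ when $A$ is Hurwitz, and we set $E_{\max}=\infty$ if $W_T^D$ is singular.

To define the damping constant, choose $\sigma\ge0$ with $\sigma>a_{ii}$ for all $i$. If $t_f=\infty$, we require $\sigma=0$ and read $e^{\sigma t_f}$ as $1$. Set
$$Q_{iz}=\frac{|a_{zi}|}{\sigma-a_{ii}}\quad(z\ne i),\qquad Q_{ii}=0 .$$
We assume that $Q$ has spectral radius less than one, so that $G=(I-Q)^{-1}$ has nonnegative entries. For $\sigma=0$ this condition implies that $A$ is Hurwitz. The *damping constant* $\chi$ is $e^{\sigma t_f}$ times the largest row or column sum of $G$. It is bounded independently of $n$ in three standard settings.

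1. Let $A$ be any matrix, stable or not, whose absolute row and column sums are at most $a>0$, and let $t_f<\infty$. Taking $\sigma=3a$ gives $\chi\le2e^{3at_f}$.
2. Let $A=\mathcal A-pI$, where $\mathcal A$ is the adjacency matrix of a connected undirected graph with largest eigenvalue $\lambda_1$. We call this the *uniform model*. It is the model of [7]. If $p>\Delta$, then $\chi\le p/(p-\Delta)$ for every $t_f\le\infty$.
3. Let $A=-\mathcal L-pI$, where $\mathcal L$ is the Laplacian of an undirected unweighted graph and $p>0$. Then $\chi\le1+\Delta/p$ for every $t_f\le\infty$.

### 2.2 Single Target Problem

Put $g_{ij}=\|h_{ij}\|$. A unit displacement of target $j$ from driver $i$ costs $E_{ij}=g_{ij}^{-2}$. By Eq. (1), its cost from a driver set $D$ is
$$E_j(D)=\frac1{W^D_{jj}}=\Big(\sum_{i\in D}\frac1{E_{ij}}\Big)^{-1}. \tag{2}$$

We record the elementary dependence of these energies on paths, in the uniform model with $p>\lambda_1$ and $t_f=\infty$. Expanding the exponential gives
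$$\frac1{E_{ij}}=\sum_{r,s\ge0}\binom{r+s}{r}\frac{(\mathcal A^r)_{ij}(\mathcal A^s)_{ij}}{(2p)^{r+s+1}} . \tag{3}$$
If $i$ and $j$ are joined by $b$ shortest paths of length $d$, the first nonzero term yields
$$E_{ij}\le\frac{(2p)^{2d+1}}{b^2\binom{2d}{d}}\le\frac{2(2d+1)\,p^{2d+1}}{b^2}. \tag{4}$$

In the other direction, let $\lambda_1\le\lambda<p$, and let $\mathbf c$ be a unit vector with $B^\top\mathcal A^s\mathbf c=0$ for all $s<L$. The $L^2$ norm of $e^{-pt}t^s/s!$ is at most $p^{-s}(2p)^{-1/2}$, so the triangle inequality gives
$$\mathbf c^\top W^D\mathbf c\le\frac{(\lambda/p)^{2L}}{2p(1-\lambda/p)^2}. \tag{5}$$

## 3 Balanced Driver Sets

We return to a general matrix $A$. Fix a set $U$ of $N$ possible targets, for instance $U=V$. For $S\subseteq V$ let
$$\gamma_j(S)=\max_{i\in S}g_{ij},\qquad \gamma_j(\emptyset)=0 .$$
The ratio $g_{ij}/\gamma_j(D)$ compares the effect of driver $i$ on node $j$ with that of the best driver of $j$. We seek a driver set for which these ratios have a small sum over $j$.

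The first step ensures that no location would be an improvement for many targets. For weights $w_j\ge0$ on $U$, let $w(X)$ denote the total weight of $X\subseteq U$.

**Lemma 1** (Jiang, Munagala and Wang). *For every integer $m\ge1$ there is a set $S$ of at most $m$ nodes such that*
$$w\big(\{j\in U:g_{zj}>\gamma_j(S)\}\big)\le 32\,w(U)/m\qquad\text{for all }z\in V .$$

*Proof.* Theorem 1 of [14], with candidates of unit cost, has the following consequence. If voters have monotone preferences over sets of candidates, there is a set $S$ of at most $m$ candidates such that no single candidate is strictly preferred to $S$ by a fraction $32/m$ or more of the voters. Take $V$ as the candidates, and let voter $j$ order sets by $\gamma_j$. Rational weights are obtained by repeating voters. Real weights follow by approximation, since there are finitely many sets $S$. ∎

Landmark sets with a similar property appear in the routing schemes of Thorup and Zwick [17].

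Lemma 1 says nothing directly about ties, or about the many targets on which a driver has a weak effect. The dynamics allow us to control both, because a signal leaving a node must pass through one of its few out-neighbors.

Let $\tilde g_{ij}=\|e^{-\sigma t}h_{ij}\|$, so that $\tilde g_{ij}\le g_{ij}\le e^{\sigma t_f}\tilde g_{ij}$. For $j\ne i$, the identity $\frac{d}{dt}e^{At}=e^{At}A$ gives
$$\dot h_{ij}=a_{ii}h_{ij}+\sum_{z:\,i\to z}a_{zi}h_{zj},\qquad h_{ij}(0)=0 .$$
Thus $e^{-\sigma t}h_{ij}$ is the convolution of $e^{-(\sigma-a_{ii})t}$ with $\sum_{z:\,i\to z}a_{zi}e^{-\sigma t}h_{zj}$. Young's inequality yields
$$\tilde g_{ij}\le\sum_zQ_{iz}\,\tilde g_{zj}\qquad(j\ne i). \tag{6}$$
For fixed $j$, the vector $(\tilde g_{ij})_i$ therefore satisfies $(I-Q)(\tilde g_{ij})_i\le\tilde g_{jj}\mathbf e_j$ entrywise. Multiplying by $G$ and summing over $i$, we find
$$\sum_{i\in V}g_{ij}\le\chi\,g_{jj}. \tag{7}$$

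**Lemma 2.** *Let $\tau_j>0$ for $j\in U$, set $w_z=0$ for $z\notin U$, and define*
$$c_z=w\big(\{j\in U:g_{zj}>\tau_j\}\big),\qquad F_i=\sum_{j\in U}w_j\min\{1,g_{ij}/\tau_j\}.$$
*Then for every node $i$,*
$$F_i\le e^{\sigma t_f}\sum_zG_{iz}\Big(w_z+\sum_{z':\,z\to z'}c_{z'}\Big). \tag{8}$$
*In particular, if $\tau_j\ge\gamma_j(S)$ for all $j\in U$, with $S$ as in Lemma 1, then*
$$F_i\le\chi\big(\max_jw_j+32\Delta\,w(U)/m\big). \tag{9}$$

*Proof.* Define $\tilde F_i$ like $F_i$, with $\tilde g$ in place of $g$, and split its terms into three groups.

The term $j=i$ contributes at most $w_i$. The targets $j$ for which $g_{zj}>\tau_j$ at some out-neighbor $z$ of $i$ contribute at most $\sum_{z:\,i\to z}c_z$. Every remaining target has $\tilde g_{zj}\le\tau_j$ at all these out-neighbors, so Eq. (6) gives
$$\min\{1,\tilde g_{ij}/\tau_j\}\le\sum_zQ_{iz}\min\{1,\tilde g_{zj}/\tau_j\}.$$
Adding the three contributions,
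$$\tilde F_i\le(Q\tilde F)_i+w_i+\sum_{z:\,i\to z}c_z .$$
Multiplying by $G$ and using $F_i\le e^{\sigma t_f}\tilde F_i$ proves Eq. (8). Equation (9) follows from Lemma 1. ∎

We now construct the drivers. Let $D_0$ be any driver set with $E_j(D_0)<\infty$ for all $j\in U$. Fix an integer $1\le m\le N$, and put
$$K=33\chi\Delta,\qquad \rho=\max\{1,|D_0|/m\},\qquad \kappa=\rho K^2N/m .$$

*First round.* Apply Lemma 1 with unit weights and add the resulting set to $D_0$, obtaining $D_1$. By Eq. (9), every $D'\supseteq D_1$ satisfies
$$\sum_{j\in U}\frac{g_{ij}}{\gamma_j(D')}\le\frac{KN}{m}\qquad(i\in D'). \tag{10}$$

*Second round.* By Eq. (10), the numbers $v_j=\sum_{i\in D_0}g_{ij}/\gamma_j(D_1)$ sum to at most $\rho KN$. Hence at most $m$ nodes of $U$ have $v_j>\rho KN/m$. Add these nodes to $D_1$, obtaining $D_2$, and set
$$w_j=\sum_{i\in D_0}\frac{g_{ij}}{\gamma_j(D_2)}\le v_j .$$
For each of these nodes $\gamma_j(D_2)\ge g_{jj}$, so $w_j\le\chi$ by Eq. (7). Consequently $\max_jw_j\le\rho KN/m$ and $w(U)\le\rho KN$.

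*Third round.* Apply Lemma 1 with the weights $w_j$ and add the resulting set to $D_2$.

We call the final set $D$ a *balanced extension* of $D_0$. It has at most $|D_0|+3m$ nodes. Writing $f_{ij}=g_{ij}/\gamma_j(D)$, Eqs. (9) and (10) show that for all $i\in D$ and $\ell\in U$,
$$\sum_{j\in U}f_{ij}\le\frac{KN}m,\qquad \sum_{j\in U}w_jf_{ij}\le\kappa,\qquad \sum_{i'\in D_0}f_{i'\ell}\le w_\ell . \tag{11}$$

## 4 Many Drivers and Many Targets

**Theorem 1.** *Consider a network with out-degree at most $\Delta$ and damping constant $\chi$. Let $U$ be a set of $N$ nodes, let $D_0$ satisfy $E_j(D_0)<\infty$ on $U$, and let $1\le m\le N$. Let $D$ be a balanced extension of $D_0$, which adds at most $3m$ drivers. For every $0<\varepsilon\le1$, the set $U$ can be partitioned into at most*
$$c_0\,\frac{\rho\,\chi^2\Delta^2}{\varepsilon^5}\cdot\frac Nm$$
*sets $T$, where $\rho=\max\{1,|D_0|/m\}$ and $c_0$ is an absolute constant, such that each $W^D_T$ is invertible and*
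$$E(\boldsymbol\beta)\le(1+\varepsilon)\sum_{j\in T}\beta_j^2\,\min\Big\{E_j(D_0),\ \min_{i\in D}E_{ij}\Big\}\qquad\text{for all }\boldsymbol\beta\in\mathbb R^T. \tag{12}$$

In particular, $E_{\max}\le(1+\varepsilon)\max_{j\in T}E_j(D_0)$, however many targets $T$ contains.

We use the theorem of Marcus, Spielman and Srivastava in the following form. *If $0\preceq M\preceq I$ and all $M_{jj}\le\delta$, then for every integer $r\ge1$ the indices can be partitioned into $r$ sets $T$ with*
$$\|M_T\|\le\big(r^{-1/2}+\delta^{1/2}\big)^2. \tag{13}$$
This is [15, Corollary 1.5] applied to the columns of $M^{1/2}$, after adding vectors of squared norm at most $\delta$ so that the outer products sum to $I$.

The next lemma is a variant of the resulting theorem on partitions into Riesz sequences [18]. It does not assume an upper bound on the Gram matrix, which we do not have.

**Lemma 3.** *Let $\phi_j$ and $u_j$, $j\in U$, be vectors in a real Hilbert space with*
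$$\|u_j\|=1,\qquad\langle u_j,\phi_j\rangle=1,\qquad\sum_{\ell\in U}\langle u_j,\phi_\ell\rangle^2\le\kappa .$$
*For $0<\eta<1/4$, the set $U$ can be partitioned into at most $\lceil2\kappa/\eta^2\rceil\lceil\eta^{-3}\rceil$ sets, on each of which the Gram matrix of the $\phi_j$ is at least $(1-4\eta)I$.*

*Proof.* We begin with a classical coloring argument for nonnegative matrices; compare [19] and the argument of K. Ball in [20].

The off-diagonal entries $\langle u_j,\phi_\ell\rangle^2$ have row sums at most $\kappa-1$. We can therefore choose a strictly positive matrix $P$ that dominates them and has all row sums equal to $\kappa$. Let $\pi$ be a positive vector with $\pi^\top P=\kappa\pi^\top$.

Color $U$ with $q=\lceil2\kappa/\eta^2\rceil$ colors so as to minimize the sum of $\pi_jP_{j\ell}$ over ordered pairs of distinct nodes of equal color. Recoloring one node $j$ cannot decrease this sum. Hence the sum of $\pi_jP_{j\ell}+\pi_\ell P_{\ell j}$ over the other nodes $\ell$ of its color is at most the average over all colors, which is at most $2\kappa\pi_j/q$. Within each color class, therefore,
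$$\sum_{\ell\ne j}\langle u_j,\phi_\ell\rangle^2\le\eta^2 .$$

Fix one class and let $\Gamma$ be its Gram matrix. Pairing $u_j$ with $\sum_\ell x_\ell\phi_\ell$ and using the Cauchy–Schwarz inequality, we obtain
$$|x_j|\le(\mathbf x^\top\Gamma\mathbf x)^{1/2}+\eta\|\mathbf x\|\le(1+\eta)^{1/2}\big(\mathbf x^\top(\Gamma+\eta I)\mathbf x\big)^{1/2}.$$
The choice $\mathbf x=(\Gamma+\eta I)^{-1}\mathbf e_j$ shows that the diagonal entries of $(\Gamma+\eta I)^{-1}$ are at most $1+\eta$.

Thus $M=\eta(\Gamma+\eta I)^{-1}$ satisfies $0\preceq M\preceq I$ and $M_{jj}\le\eta(1+\eta)$. Equation (13) with $r=\lceil\eta^{-3}\rceil$ splits the class into sets $T$ with
$$\|M_T\|\le\eta\big(\eta+\sqrt{1+\eta}\big)^2\le\eta(1+3\eta/2)^2 .$$
Every positive definite matrix $X$ satisfies $X_T\succeq((X^{-1})_T)^{-1}$, by the Schur complement formula. Taking $X=\Gamma+\eta I$ gives
$$\Gamma_T+\eta I\succeq(1+3\eta/2)^{-2}I\succeq(1-3\eta)I. \qquad ∎$$

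*Proof of Theorem 1.* Define
$$\tau_j=\max\Big\{\gamma_j(D),\sqrt{W^{D_0}_{jj}}\Big\},\qquad \phi_j=\tau_j^{-1}(h_{ij})_{i\in D}\in L^2(0,t_f)^D .$$
We construct vectors $u_j$ that satisfy the hypotheses of Lemma 3.

If $\tau_j=g_{ij}$ for some $i\in D$, let $u_j$ agree with $\phi_j$ in coordinate $i$ and vanish elsewhere. Then $\|u_j\|=\langle u_j,\phi_j\rangle=1$ and $|\langle u_j,\phi_\ell\rangle|\le f_{i\ell}\le1$. By Eq. (11), the squares of these inner products sum to at most $KN/m\le\kappa$.

Otherwise $\tau_j^2=W_{jj}^{D_0}$. Let $u_j$ agree with $\phi_j$ on $D_0$ and vanish elsewhere. Again $\|u_j\|=\langle u_j,\phi_j\rangle=1$. The numbers $\alpha_i=g_{ij}/\tau_j$ satisfy $\sum_{i\in D_0}\alpha_i^2=1$. The Cauchy–Schwarz inequality and Eq. (11) give
$$\sum_{\ell\in U}\langle u_j,\phi_\ell\rangle^2\le\sum_{\ell\in U}\Big(\sum_{i\in D_0}\alpha_if_{i\ell}\Big)^2\le\sum_{i\in D_0}\alpha_i^2\sum_{\ell\in U}w_\ell f_{i\ell}\le\kappa .$$

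Lemma 3 with $\eta=\varepsilon/8$ produces $O(\kappa/\varepsilon^5)$ sets $T$ with
$$W^D_T\succeq(1-\varepsilon/2)\,\mathrm{diag}(\tau_j^2)_{j\in T}.$$
Inverting and using $(1-\varepsilon/2)^{-1}\le1+\varepsilon$ proves Eq. (12). ∎

The initial set $D_0$ may be the best placement of $m$ drivers for single targets. Then $4m$ drivers match its worst-case energy, up to $1+\varepsilon$, on sets of average size at least proportional to $m$. Taking $m$ to be a small fixed fraction of a large $|D_0|$ shows that a small proportional increase in the number of drivers also suffices, at the price of a larger constant.

Any upper bound for one driver and one target now extends to the sets in Theorem 1. This includes the bound (4), with its gain from redundant paths. For the dependence on distance, no bound on $\chi$ is needed.

**Corollary 1.** *Consider the uniform model with any $p>\lambda_1$ and $t_f=\infty$, and let $\bar p=\max\{p,\Delta+1\}$. Any $m\ge1$ drivers can be extended to a set $D$ of at most $4m$, and $V$ can be partitioned into $O(\Delta^4n/m)$ sets $T$, so that each satisfies*
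$$2p\Big(1-\frac{\lambda_1}p\Big)^2\Big(\frac p{\lambda_1}\Big)^{2R}\le E_{\max}\le4(2R+1)\,\bar p^{\,2R+1},\qquad R=\max_{j\in T}\operatorname{dist}(D,j).$$

*Proof.* Apply Theorem 1 with $\varepsilon=1$ to $\mathcal A-\bar pI$, whose damping constant is at most $\Delta+1$, and use Eq. (4). Replacing $\bar p$ by $p$ multiplies the positive semidefinite integrand of the Gramian by $e^{2(\bar p-p)t}\ge1$, so it cannot increase the energy. The lower bound is Eq. (5), with $\mathbf c$ the unit vector of a most distant target. ∎

This covers the normalization $p=\lambda_1+1$ used in the simulations of [7].

The order $n/m$ is optimal. Take the uniform model on a complete binary tree with $p=4$, so that $\chi\le4$, and let $D$ be any driver set with $1\le|D|\le n/16$. Choose a level $l$ with $2|D|\le2^l<4|D|$. At least half of the subtrees rooted at this level contain no driver. The leaves of such a subtree are permuted transitively by automorphisms that fix $D$, so their rows in $W^D$ coincide. There are more than $n/(8|D|)$ of these leaves, and no two can lie in the same controllable target set.

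The degree bound is also needed. On a star, the same argument forces at least $n-1-|D|$ sets.

## 5 Random Targets and Random Drivers

For smaller target sets chosen at random, the energy can be determined from both sides.

**Theorem 2.** *Under the hypotheses of Theorem 1, let $T$ be a uniformly random $k$-element subset of $U$, and let $0<\varepsilon\le1$. With probability at least $1-4\rho(33\chi\Delta)^2k^2/(\varepsilon m)$,*
$$(1-\varepsilon)\sum_{j\in T}\beta_j^2E_j(D)\le E(\boldsymbol\beta)\le(1+\varepsilon)\sum_{j\in T}\beta_j^2E_j(D)\qquad\text{for all }\boldsymbol\beta\in\mathbb R^T. \tag{14}$$

*Proof.* Let $Z_{j\ell}=W^D_{j\ell}/(W^D_{jj}W^D_{\ell\ell})^{1/2}$. Since $W^D_{jj}\ge\gamma_j(D)^2$, Eq. (1) gives $|Z_{j\ell}|\le\sum_{i\in D}f_{ij}f_{i\ell}$. Two given distinct nodes lie in $T$ with probability at most $(k/N)^2$. Summing over ordered pairs,
$$\mathbb E\sum_{\substack{j,\ell\in T\\ j\ne\ell}}|Z_{j\ell}|\le\frac{k^2}{N^2}\sum_{i\in D}\Big(\sum_{j\in U}f_{ij}\Big)^2. \tag{15}$$
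By Eq. (11) and $|D|\le4\rho m$, the right side is at most $4\rho K^2k^2/m$. Markov's inequality shows that the sum on the left is at most $\varepsilon$ with the stated probability. Since $Z$ is symmetric, this implies $\|Z_T-I\|\le\varepsilon/2$. Inverting $Z_T$ proves Eq. (14). ∎

Thus, for bounded $\rho,\chi,\Delta$ and $k=o(\sqrt m)$, with probability tending to one,
$$E_{\max}=(1+o(1))\max_{j\in T}\Big(\sum_{i\in D}\frac1{E_{ij}}\Big)^{-1}. \tag{16}$$
In this range, the variation of the energy over target sets is that of the largest of $k$ samples from the list of single-target energies.

The range is optimal. In the binary tree above, the leaves of the driver-free subtrees form fewer than $4|D|$ classes of equal size, at least two, which together contain more than a quarter of the nodes. If $k^2/|D|\to\infty$, the birthday problem shows that two targets fall in one class with probability tending to one. Then $E_{\max}=\infty$, wherever the drivers are placed.

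We next ask when the drivers can also be chosen at random. Define the rank of a location $z$ for a target $j$ by
$$\operatorname{rk}_j(z)=|\{i:g_{ij}\ge g_{zj}\}| .$$
For $\Lambda\ge1$, call the network *$\Lambda$-homogeneous* if all $g_{ij}$ are positive and
$$|\{j:\operatorname{rk}_j(z)\le r\}|\le\Lambda r\qquad\text{for all nodes }z\text{ and integers }r\ge1 .$$
This says that no location is among the best choices for a disproportionate number of targets.

**Theorem 3.** *Consider a $\Lambda$-homogeneous network with out-degree at most $\Delta$ and damping constant $\chi$. Let $D$ and $T$ be independent uniformly random subsets of $V$ of sizes $m\ge2$ and $k$. For $0<\varepsilon\le1$, Eq. (14) holds with probability at least $1-25\chi^2\Delta^2\Lambda^2k^2/(\varepsilon m)$.*

*Proof.* Fix a node $i$ and condition on $i\in D$. Apply Lemma 2 with $U=V$, unit weights and $\tau_j=\gamma_j(D)$.

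The event $g_{zj}>\tau_j$ requires $D$ to miss a fixed set of $\operatorname{rk}_j(z)$ nodes. Its conditional probability is therefore at most $\exp(-(m-1)\operatorname{rk}_j(z)/n)$. If the targets are listed by increasing $\operatorname{rk}_j(z)$, the $l$th has rank at least $l/\Lambda$. Minkowski's inequality gives
$$\mathbb E[c_z^2\mid i\in D]^{1/2}\le\sum_{l\ge1}e^{-(m-1)l/(2\Lambda n)}\le\frac{4\Lambda n}m .$$
Applying Minkowski's inequality again, now to Eq. (8), gives
$$\mathbb E[F_i^2\mid i\in D]^{1/2}\le5\chi\Delta\Lambda n/m .$$
Hence $\mathbb E\sum_{i\in D}F_i^2\le25\chi^2\Delta^2\Lambda^2n^2/m$. For $i\in D$ we have $F_i=\sum_jf_{ij}$, so the proof ends as before with Eq. (15). ∎

A vertex-transitive network with all $g_{ij}>0$ is $1$-homogeneous. Indeed, each $j$ assigns rank at most $r$ to at most $r$ nodes, and by transitivity each node receives the same number of these assignments.

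Another example is the uniform model with $p>\Delta$ and $t_f=\infty$, on a graph whose balls satisfy $|\mathcal B(v,2r)|\le c_1|\mathcal B(v,r)|$ for all $v$ and $r\ge1$. This includes finite grids of fixed dimension. Let $d=\operatorname{dist}(z,j)$. By Eqs. (4) and (5), there are positive constants $c_2,c_3$ such that every node $i$ within distance $c_2d-c_3$ of $j$ has $g_{ij}\ge g_{zj}$. Repeated doubling, or the degree bound when $d$ is small, gives
$$\Lambda\operatorname{rk}_j(z)\ge|\mathcal B(j,2d)|\ge|\mathcal B(z,d)|,$$
where $\Lambda$ depends only on $p$, $\Delta$ and $c_1$. The targets with $\operatorname{rk}_j(z)\le r$ therefore lie in a ball about $z$ with at most $\Lambda r$ nodes.

## 6 Equalized Redundant Paths

Without homogeneity, random drivers can fail, even for two targets and however large the prescribed number of drivers. The construction adds redundant paths until typical drivers can hardly distinguish the targets.

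**Theorem 4.** *For all integers $m,\theta\ge1$ there are arbitrarily large connected graphs of maximum degree four with the following property. In the uniform model with $p=5$ and $t_f=\infty$, choose a set of $m$ drivers and a set of two targets uniformly and independently. With probability at least $1/5$,*
$$E_{\max}\ge\Big(\max_{j\in T}E_j(D)\Big)^{\theta}.$$

These networks have $\chi\le5$, so Theorems 1 and 2 apply to them with absolute constants.

*Proof.* Let $n_0=20m$, and choose an integer $J\ge2$ with $\frac25(5/4)^{4J}\ge10^{17\theta}$.

*Step 1: equalizing non-backtracking walks.* Take $n_0$ disjoint complete binary trees of depth $H$, to be chosen below. We call their roots *terminals*. A *link of length* $s\ge4H$ is a new path of $s-2H$ edges joining two distinct, previously unused leaves, possibly in the same tree.

Let $\nu_s(a,b)$ count the non-backtracking walks of length $s$ from terminal $a$ to terminal $b$. Such a walk, if its length is positive, is determined by its sequence of oriented links. A walk with one link has the length of that link. A walk with several links is longer than each of them by at least $2H$.

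It follows that adding a link of length $s$ changes no count at a smaller length. At length $s$, it increases $\nu_s(a,b)=\nu_s(b,a)$ by one if it joins the trees of $a\ne b$. It increases $\nu_s(a,a)$ by two if both of its ends lie in the tree of $a$. Moreover, $\nu_s(a,a)$ is even for $s>0$, because a non-backtracking walk of positive length differs from its reversal.

First join each pair of distinct trees by a link of length $4H$. Then, successively for $s=4H+1,\dots,2HJ$, add links of length $s$ to raise all off-diagonal counts $\nu_s(a,b)$ to their maximum and all diagonal counts to theirs. At the end, for each $s\le2HJ$, the count $\nu_s(a,b)$ depends only on whether $a=b$.

We must check that there are enough leaves. Let $\mu_l$ be the number of links of length at most $2Hl$, so that $\mu_2=\binom{n_0}2$. For $2Hl<s\le2H(l+1)$, each walk of length $s$ present before step $s$ uses at most $J$ links, all of length at most $2Hl$. Therefore
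$$\mu_{l+1}\le\mu_l+n_0^2(2\mu_l+1)^J .$$
This bounds the total number of links independently of $H$. Choose $H$ so that $2^H$ exceeds twice that bound.

*Step 2: equalizing all walks.* Raise the degree of every existing vertex to three by attaching pendant complete binary trees of depth $2HJ$, each through one new edge. This creates no new non-backtracking walk between terminals. Then replace every edge by a path of $q$ edges. Call the resulting graph the *core*, and put $L=2HJq$.

Up to radius $L$, the universal cover of the core, based at a terminal, agrees with the infinite three-regular tree subdivided in the same way. Let $\omega_s(r)$ count the walks of length $s$ between two branch vertices at distance $qr$ in that tree. Lifting walks to the cover shows that, for $s\le L$, the number of walks of length $s$ from $a$ to $b$ in the core is
$$\sum_{r=0}^{2HJ}\nu_r(a,b)\,\omega_s(r).$$
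This number also depends only on whether $a=b$.

*Step 3: the random nodes.* Join each terminal by an edge to the root of a new complete binary tree of depth $q$, which we call its *bush*. The maximum degree is now four. With $m,J,H$ fixed, the core has $O(q)$ nodes, while each bush has $2^{q+1}-1$.

Consider the event that all drivers lie in bushes and that the targets $j,\ell$ are leaves of bushes containing no driver. As $q\to\infty$, its probability is at least
$$\tfrac14(1-2m/n_0)-o(1)>\tfrac15 .$$

On this event, $(\mathcal A^s)_{ij}=(\mathcal A^s)_{i\ell}$ for every driver $i$ and every $s\le L$. If the targets share a bush, this follows from an automorphism of that bush. Otherwise, interchange the two bushes by an isomorphism carrying $j$ to $\ell$. Each walk from $i$ to $j$ splits into pieces outside the core and terminal-to-terminal pieces inside it. By Step 2, the interchange preserves the number of choices for every piece of a given length. It also fixes $i$, so the two walk counts agree.

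Apply Eq. (5) with $\mathbf c=(\mathbf e_j-\mathbf e_\ell)/\sqrt2$ and $\lambda=4$. By the choice of $J$,
$$E_{\max}\ge\tfrac25(5/4)^{4HJq}\ge10^{17\theta Hq}.$$
On the other hand, any two bush nodes are at distance at most $4Hq+2q+2\le8Hq$. Equation (4) bounds both single-target energies by $10^{16Hq+1}\le10^{17Hq}$. ∎

## 7 Conclusion

On networks with bounded degree and bounded damping constant, a constant-factor increase in the number $m$ of drivers reduces multi-target control to single-target control in two senses. The nodes can be divided into $O(n/m)$ sets that incur essentially no penalty for being steered together. In addition, $o(\sqrt m)$ random targets obey the asymptotic formula (16). Binary trees show that both orders are best possible. In these regimes, estimates based on path length and redundancy carry over to many targets. The placement of the drivers matters: uniform sampling gives Eq. (16) on homogeneous networks, but not on all networks of bounded degree.

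Our constants have not been optimized. Theorem 1 is an existence result, since we have not given an efficient way to find the partition in Eq. (13). We leave open whether the partition can also be chosen to satisfy the two-sided estimate (14) with only $O(n/m)$ sets.
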